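# The Cache Is a Slope: A Short Proof of the Uni-Inv Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Uni-Inv inverts the Euler sampler of a flow model with one network evaluation per step by reusing a cached velocity. Jiao et al. (2025) show that its local error is $\mathcal O(\Delta t_i^3)$. They first analyze a scheme with two evaluations per step, and then argue that caching preserves the order. We give a proof that needs neither the auxiliary scheme nor the comparison. The cached velocity is the slope between the last two latents, so it is exact whenever those latents are. One chain of inequalities then gives the bound, with the same hypotheses and constant, on every time grid. We also bound the errors of a complete run without discarding any accumulated term.

## 1 Introduction

A flow model generates an image by following a learned velocity field from noise to data. Inversion retraces this path so that an image can be reconstructed or edited. Undoing an Euler step exactly requires solving an implicit equation. Uni-Inv (Jiao et al., 2025) instead predicts the solution with the velocity cached from the previous step and corrects it once.

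The main theoretical result of Jiao et al., their Proposition 4.1, states that this procedure has third-order local error. The proof in their Appendix A has two stages:

1. *Auxiliary Scheme* – The cache is replaced by a fresh network evaluation. The error of this scheme is bounded through nested error terms, whose accumulated part is dropped at the end.
2. *Return to the Cache* – The cached and fresh evaluations are compared by further estimates that reach back to step $i-2$. A second accumulated term is then dropped.

We replace this detour by an identity. Uni-Inv is a two-step recurrence in the latents alone, and on exact latents its cache *equals* the sampler's velocity. The two schemes therefore have the same local error, and there is nothing to compare. With $h_i=\Delta t_i$, Lipschitz constants $L$ and $M$, and speed bound $C$, what remains is

$$
\|\widehat Z_i-Z_i\|\;\le\; Lh_i\|\bar Z_i-Z_i\|\;=\;Lh_i^2\|v_{i-1}-v_i\|\;\le\; L(LC+M)\,h_i^3 .
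$$

The two Lipschitz estimates in this line also appear in the first stage of the original proof. Our simplification is that they apply directly to Uni-Inv and are all that is needed. The proof uses no induction, Taylor expansion, fixed-point theorem or restriction on the step size.

## 2 Related Work

**Inversion.** The closest work is Jiao et al. (2025), which contains the only earlier proof of this bound that we know of. FireFlow (Deng et al., 2024) reuses a midpoint velocity and studies the truncation error for smooth fields. SteerFlow (Dao et al., 2026) treats inversion as a warm-started fixed-point iteration on velocities, and shows that the iteration contracts when $L\Delta t<1$. Wang et al. (2026) give an $\mathcal O(\Delta t_i^2)$ local bound for a different inversion method under Lipschitz assumptions. Here we keep the algorithm of Jiao et al. and simplify its analysis.

**Single-Call Extragradient Methods.** For a time-independent field and equal steps, the Uni-Inv update is the unconstrained method of Popov (1980). That method is known to be equivalent to the reflected gradient method of Malitsky (2015), which uses a difference of iterates in place of a stored evaluation (see Hsieh et al., 2019). Our slope identity is this known equivalence, written for variable steps. Mokhtari et al. (2020) show that extragradient and optimistic gradient steps of size $\eta$ match the implicit proximal step up to $o(\eta^2)$, a close relative of the bound studied here. We borrow these viewpoints, but our proofs invoke none of the results.

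## 3 Background

### 3.1 Euler Sampling

Let $v:\mathbb R^d\times[0,1]\to\mathbb R^d$ be the velocity field, and fix times $0=t_0<\dots<t_N=1$. Write $h_i=\Delta t_i=t_i-t_{i-1}$ and $h=\max_i h_i$, and abbreviate $Z_{t_i}$ to $Z_i$. The sampler starts from noise $Z_N$ and computes $Z_{i-1}=S_i(Z_i)$, where

$$
S_i(z)=z-h_i\,v(z,t_i).
$$

Put $v_i=v(Z_i,t_i)$ for $0\le i\le N$. The sampling trajectory then satisfies

$$
Z_i=Z_{i-1}+h_i v_i,\qquad 1\le i\le N. \tag{1}
$$

### 3.2 Uni-Inv

Uni-Inv (Jiao et al., 2025, Algorithm 1) sets $\widehat Z_0=Z_0$ and $\widehat v_0=v_0$. For $i=1,\dots,N$ it computes

$$
\bar Z_i=\widehat Z_{i-1}+h_i\widehat v_{i-1},\qquad
\widehat v_i=v(\bar Z_i,t_i),\qquad
\widehat Z_i=\widehat Z_{i-1}+h_i\widehat v_i. \tag{2}
$$

Reconstruction applies $S_N,\dots,S_1$ in turn to $\widehat Z_N$.

## 4 Method

### 4.1 Eliminating the Cache

The cache in Eq. (2) looks like an extra state variable with an error of its own. However, the last equation of (2), taken one step earlier, says that

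$$
\widehat v_{i-1}=\frac{\widehat Z_{i-1}-\widehat Z_{i-2}}{h_{i-1}},\qquad i\ge2. \tag{3}
$$

Thus Uni-Inv is a two-step method: for $i\ge2$, Eqs. (3) and (2) produce $\widehat Z_i$ from $\widehat Z_{i-1}$ and $\widehat Z_{i-2}$.

As usual for multistep methods (Hairer et al., 1993, Sec. III.2), the *local error* is the error of one step taken from exact earlier latents. For inversion it is $\|\widehat Z_i-Z_i\|$, and for reconstruction it is $\|S_i(\widehat Z_i)-Z_{i-1}\|$. Jiao et al. likewise set accumulated errors to zero, and do so for both the latent and the velocity. In the two-step form the velocity needs no separate convention.

**Proposition 4.1** (Jiao et al., 2025). *Let $v$ be $L$-Lipschitz in space and $M$-Lipschitz in time, and let the sampling trajectory satisfy $\|Z_p-Z_q\|\le C|t_p-t_q|$ for all $p,q$. Put $K=LC+M$. At every step $i$, the local errors of Uni-Inv satisfy*

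$$
\|\widehat Z_i-Z_i\|\le LK\,h_i^3,\qquad
\|S_i(\widehat Z_i)-Z_{i-1}\|\le(1+Lh_i)\,LK\,h_i^3 .
$$

*In particular, both are $\mathcal O(\Delta t_i^3)$.*

The constant $LK$ is the constant $X_1(CX_1+X_2)$ of the original proof. Appendix A gives the complete argument.

### 4.2 Errors Along a Complete Run

Jiao et al. also infer a second-order global error by counting steps. The next statement justifies that inference. It also bounds the one-step errors when both the latents and the cache carry their accumulated errors. It is not needed for Proposition 4.1.

**Proposition 4.2.** *Under the same hypotheses, run Eq. (2) from $Z_0$ and put $B=LKe^{2L}$.*

*(a) Step $i$ changes the error vector $\widehat Z-Z$ by at most $Bh_ih^2$ in norm. Moreover,*

$$
\|\widehat Z_i-Z_i\|\le Bh^2,\qquad
\|S_1\circ\cdots\circ S_N(\widehat Z_N)-Z_0\|\le e^LBh^2 .
$$

*(b) Inverting and then reconstructing step $i$ leaves an error*

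$$
\|S_i(\widehat Z_i)-\widehat Z_{i-1}\|\le LK\,h_i^3+2LB\,h_i^2h^2 .
$$

On uniform grids, and whenever $h/h_i$ stays bounded, both one-step quantities are therefore $\mathcal O(\Delta t_i^3)$ along the actual run. We prove this in Appendix B.

## 5 Examples

Take $d=1$, $v(z,t)=z$ and $Z_N=1$. Then $Z_{i-1}=(1-h_i)Z_i$, so every $v_i=Z_i$ lies in $[0,1]$. The hypotheses hold on every grid with $L=C=K=1$ and $M=0$.

**The Local Bound Is Attained.** From exact earlier latents, the last step gives

$$
\widehat Z_N=(1+h_N+h_N^2)(1-h_N)=1-h_N^3 .
$$

Its inversion error is exactly $LKh_N^3$.

**Earlier Steps Matter in a Complete Run.** Use the grid $0,\ \tfrac12,\ \tfrac12+\varepsilon,\ 1$ with $0<\varepsilon<\tfrac12$, for which $Z_0\ge\tfrac18$. Running Eq. (2) gives $\widehat v_1=\tfrac32Z_0$, $\widehat Z_1=\tfrac74Z_0$ and $\widehat v_2=(\tfrac74+\tfrac32\varepsilon)Z_0$. Hence

$$
|S_2(\widehat Z_2)-\widehat Z_1|=\varepsilon^2\,|\widehat v_2-\widehat v_1|\ge\varepsilon^2/32 .
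$$

This is not $\mathcal O(h_2^3)$ as $h_2=\varepsilon\to0$. So the second term in Proposition 4.2(b) cannot be removed. On arbitrary grids, a bound of order $\Delta t_i^3$ must exclude accumulated error, as both the original proposition and Proposition 4.1 do.

## 6 Conclusion

The velocity cached by Uni-Inv is the slope of its last step. On exact latents it coincides with the sampler's velocity, and the third-order local bound follows from two Lipschitz estimates. A short recursion then controls the complete run on any grid.

# Appendix

## A Proof of Proposition 4.1

We show that one step from exact earlier latents has inversion error at most $LKh_i^3$ and reconstruction error at most $(1+Lh_i)LKh_i^3$. The hypotheses are used in the following form.

**Assumption 1.** $\|v(x,s)-v(y,t)\|\le L\|x-y\|+M|s-t|$ for all $x,y,s,t$.

**Assumption 2.** $\|Z_i-Z_{i-1}\|\le Ch_i$ for $1\le i\le N$.

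*Proof.* The two assumptions give

$$
\|v_i-v_{i-1}\|\le (LC+M)h_i=Kh_i. \tag{A.1}
$$

Since the earlier latents are exact, Eqs. (3) and (1) give $\widehat v_{i-1}=v_{i-1}$. For $i=1$ this holds by initialization. Subtracting Eq. (1) from the last and the first equations of (2), we obtain

$$
\|\widehat Z_i-Z_i\|
=h_i\|v(\bar Z_i,t_i)-v(Z_i,t_i)\|
\le Lh_i\|\bar Z_i-Z_i\|
=Lh_i^2\|v_{i-1}-v_i\|
\le LKh_i^3 .
$$

The reconstruction bound follows because $S_i$ is $(1+Lh_i)$-Lipschitz and $S_i(Z_i)=Z_{i-1}$. ∎

## B Proof of Proposition 4.2

Hats and bars now refer to the complete run. Let $d_i=\|\widehat v_i-v_i\|$, so that $d_0=0$.

*Proof of (a).* We use the standard discrete Grönwall argument. Subtracting Eq. (1) from Eq. (2) gives

$$
\widehat Z_i-Z_i=\sum_{j=1}^{i}h_j(\widehat v_j-v_j),\qquad
\bar Z_i-Z_i=(\widehat Z_{i-1}-Z_{i-1})+h_i(\widehat v_{i-1}-v_i). \tag{B.1}
$$

By Eq. (A.1), $\|\widehat v_{i-1}-v_i\|\le d_{i-1}+Kh_i$. Therefore, for $1\le i\le N$,

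$$
d_i\le L\|\bar Z_i-Z_i\|\le LA_i,\qquad\text{where}\quad
A_i=Kh^2+\sum_{j=1}^{i-1}(h_j+h_{j+1})\,d_j .
$$

For $i<N$ it follows that

$$
A_{i+1}=A_i+(h_i+h_{i+1})d_i\le e^{L(h_i+h_{i+1})}A_i .
$$

Since $A_1=Kh^2$ and the steps sum to $1$, we get $A_i\le Ke^{2L}h^2$, and so

$$
d_i\le Bh^2. \tag{B.2}
$$

The $j$-th summand in Eq. (B.1) thus has norm at most $Bh_jh^2$, and the sum has norm at most $Bh^2$. Finally, $S_1\circ\cdots\circ S_N$ maps $Z_N$ to $Z_0$ and has Lipschitz constant at most $\prod_i(1+Lh_i)\le e^L$. ∎

*Proof of (b).* By Eq. (2) and Assumption 1,

$$
\|S_i(\widehat Z_i)-\widehat Z_{i-1}\|
=h_i\|v(\bar Z_i,t_i)-v(\widehat Z_i,t_i)\|
\le Lh_i^2\|\widehat v_{i-1}-\widehat v_i\| .
$$

By Eqs. (A.1) and (B.2), the last norm is at most $d_{i-1}+Kh_i+d_i\le Kh_i+2Bh^2$. ∎

## C Limitations

As in the original proof, errors are measured against the discrete Euler trajectory being inverted. The bounds do not claim that Uni-Inv is a second-order solver for the continuous ODE. The constants in Proposition 4.2 grow exponentially in $L$ and may be pessimistic for trained networks.
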